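\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\half}{\lceil n/2\rceil}

\begin{document}

\title{On the Number of Connected Components of the\\
Set of Stabilizing Feedback Gains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real, strictly proper, single-input-single-output (SISO) linear
time-invariant system with $n\ge1$ states, the set of stabilizing static
output feedback gains is known to have at most $\half$ connected
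components, in continuous and in discrete time. This note gives a short,
self-contained proof that handles both cases in the same way and assumes
neither controllability nor observability. In suitable coordinates the
gain enters only $n$ of the scalar equations that make up the Lyapunov
equation. The determinant of these equations is therefore a polynomial of
low degree in the gain, and its zeros, counted with multiplicity, account
for all finite endpoints of the stabilizing intervals. We also give
explicit controllable and observable systems that attain the bound for
every $n$.
\end{abstract}

\section{Introduction}

A local search that moves continuously through stabilizing gains never
leaves the connected component in which it starts. The number of
components is thus a basic quantity for direct policy optimization. For
SISO systems with $n$ states, Bu, Mesbahi and Mesbahi~\cite{BMM} proved
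that this number is at most $\half$, in continuous and in discrete time.
Bounds of this kind go back to the $D$-decomposition work of Gryazina and
Polyak~\cite{Gry,GP}, and the continuous-time bound was also obtained by
Feng and Lavaei~\cite{FL}.\footnote{We refer throughout to the April 2019
preprint of~\cite{BMM}. The descriptions of \cite{GP,FL,ZTI} are partly
from memory and were not rechecked against the originals. No proof below
depends on them.}

These works follow the closed-loop roots. They eliminate the gain from
the characteristic equation on the stability boundary and count the
frequencies at which a root can lie there. The obstacle is that a root
may touch the boundary and turn back, so that two stabilizing intervals
share an endpoint. In~\cite{BMM} this is resolved by fractional-power
expansions of the roots and by derivative identities, and Chebyshev
polynomials are brought in for discrete time. The shortest earlier
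argument known to us is that of~\cite{FL}, which shifts $A$ by a small
multiple of the identity to pull the intervals apart. A complete proof
along those lines has to justify the shift, eliminate the gain, use the
parity of the resulting frequency polynomial, and exclude the cases in
which the elimination degenerates. Discrete time then calls for a second
elimination or a bilinear transformation.

The proof given here has none of these steps. It uses one polynomial
\emph{in the gain}, the determinant of the closed-loop Lyapunov operator.
This polynomial is positive on the stabilizing intervals and zero at their
finite endpoints. A shared endpoint is then a local minimum, and hence a
multiple zero, whatever the roots do there. The degree is found by counting
the rows of the determinant in which the gain appears. If there are $m$
intervals, the comparison of zeros with degree reads $2m-1\le n$ in
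continuous time and $2m\le n+1$ in discrete time.

The tools are classical. The spectrum of the Lyapunov operator on
symmetric matrices is treated by Fuller~\cite{Ful}. Its determinant is a
\emph{guardian map} in the sense of Saydy, Tits and Abed~\cite{STA};
see~\cite{BOM} for a recent account. Zhang, Tsiotras and
Lanzon~\cite{ZTL} compute exact stability domains with such maps. Zhang,
Tsiotras and Iwasaki~\cite{ZTI} use the rank of a perturbation to bound
the degree of a parameter-dependent Lyapunov matrix, which is the idea
behind our degree count. The contribution of this note is to combine that
count with the \emph{sign} of the determinant so as to obtain the sharp
number of components. We are not aware of an earlier proof of the bound
in this form.

The note is arranged as follows. \S\ref{sec:prelim} fixes notation and
proves three elementary facts. The bound is proved for Hurwitz stability
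in \S\ref{sec:hurwitz} and for Schur stability in \S\ref{sec:schur}.
\S\ref{sec:tight}, which is not needed for these proofs, shows that the
bound is attained for every $n$.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $n\ge1$, $A\in\R^{n\times n}$ and $b,c\in\R^n$ be arbitrary. The
feedback $u=-ky$, applied to
\[
\dot x=Ax+bu \quad\text{or}\quad x(t+1)=Ax(t)+bu(t)
\]
with output $y=c^\top x$, gives the closed-loop matrix
$A_k=A-kbc^\top$. A matrix is \emph{Hurwitz} if its eigenvalues have
negative real parts, and \emph{Schur} if they have modulus less than one.
We study
\begin{align*}
\cH&=\{k\in\R: A_k\text{ is Hurwitz}\},\\
\cS&=\{k\in\R: A_k\text{ is Schur}\}.
\end{align*}
Eigenvalues depend continuously on $k$, so these sets are open and their
components are open intervals. For the same reason, at a finite endpoint
of a component, $A_k$ has an eigenvalue on the imaginary axis (for $\cH$)
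or on the unit circle (for $\cS$).

A change of state coordinates preserves eigenvalues, so we take $b$ to be
a multiple of the first basis vector. Then
\begin{equation}\label{eq:row}
\text{\emph{$A_k$ is affine in $k$, and only its first row varies.}}
\end{equation}

Our first observation, whose content also appears in~\cite{BMM}, limits
the unbounded components.

\begin{observation}\label{obs:ends}
If $p(\lambda,k)=\det(\lambda I-A_k)$ does not depend on $k$, then each
of $\cH$ and $\cS$ is empty or equal to $\R$. Otherwise, $\cH$ lies in a
half-line and $\cS$ is bounded.
\end{observation}

\begin{proof}
The first claim is clear. In the other case, \eqref{eq:row} shows that
some coefficient of $p$ is a nonconstant affine function of $k$. This
coefficient is positive on $\cH$, where $p$ is a product of real linear
and quadratic factors with positive coefficients. It is bounded on $\cS$,
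where the roots of $p$ are bounded.
\end{proof}

Let $\Sym_n$ be the space of real symmetric $n\times n$ matrices. For
$M\in\R^{n\times n}$, the continuous and discrete Lyapunov operators on
$\Sym_n$ are
\[
L_M(X)=-(MX+XM^\top),\quad T_M(X)=X-MXM^\top .
\]

\begin{lemma}\label{lem:spec}
If $M$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then the eigenvalues
of $L_M$ are $-(\lambda_i+\lambda_j)$ and those of $T_M$ are
$1-\lambda_i\lambda_j$, where $1\le i\le j\le n$.
\end{lemma}

\begin{proof}
Choose a basis $v_1,\dots,v_n$ of $\C^n$ with
$Mv_i-\lambda_iv_i\in\operatorname{span}(v_1,\dots,v_{i-1})$. The matrices
$v_iv_j^\top+v_jv_i^\top$, $i\le j$, form a basis of the complexification
of $\Sym_n$. When they are listed by increasing $i+j$, both operators are
triangular with the stated diagonal entries.
\end{proof}

For an open set $U\subseteq\R$, let $e(U)$ be the number of finite
endpoints of its components, where an endpoint shared by two components
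is counted twice.

\begin{lemma}\label{lem:count}
Suppose that a real polynomial $\varphi$ of degree at most $d$ is positive
on $U$ and vanishes at every finite endpoint of a component of $U$. Then
$e(U)\le d$.
\end{lemma}

\begin{proof}
We may assume $U\neq\emptyset$, so that $\varphi\not\equiv0$. At a shared
endpoint, $\varphi$ vanishes and is positive on both sides, so this zero
has multiplicity at least two. Hence $e(U)$ is at most the number of zeros
of $\varphi$, counted with multiplicity.
\end{proof}

\section{Components of the Set of Hurwitz Stabilizing Gains}
\label{sec:hurwitz}

We apply Lemma~\ref{lem:count} to $f(k)=\det L_{A_k}$.

\begin{theorem}\label{thm:H}
The set $\cH$ has at most $\half$ connected components.
\end{theorem}

\begin{proof}
\emph{Sign.} For $k\in\cH$, Lemma~\ref{lem:spec} shows that all
eigenvalues of the real operator $L_{A_k}$ have positive real part.
The nonreal ones occur in conjugate pairs, so $f(k)>0$. At a finite
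endpoint, $A_k$ has an eigenvalue $\lambda$ on the imaginary axis. Then
$-(\lambda+\bar\lambda)=0$ is an eigenvalue of $L_{A_k}$ (take $i=j$ if
$\lambda$ is real), so $f(k)=0$.

\emph{Degree.} Use the entries $X_{ij}$, $i\le j$, as coordinates on
$\Sym_n$. Write $a_i$ for the $i$th row of $A_k$ and $x_j$ for the $j$th
column of $X$. Then
\[
\bigl(L_{A_k}(X)\bigr)_{ij}=-(a_ix_j+a_jx_i).
\]
By~\eqref{eq:row}, only the $n$ rows $(1,1),\dots,(1,n)$ of the matrix of
$L_{A_k}$ depend on $k$, and they are affine in $k$. A determinant is
linear in each row, so $\deg f\le n$.

\emph{Count.} Lemma~\ref{lem:count} gives $e(\cH)\le n$. By
Observation~\ref{obs:ends}, we may assume that $\cH$ lies in a half-line.
If it has $m$ components, then $2m-1\le e(\cH)\le n$, and so
$m\le\lfloor(n+1)/2\rfloor=\half$.
\end{proof}

\begin{example}\label{ex:H}
Let $p(\lambda,k)=\lambda^3+(2+k)\lambda^2+(1+2k)\lambda+9k$. Here
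\[
f(k)=144\,k\,(k-1)^2,\qquad \cH=(0,1)\cup(1,\infty).
\]
At $k=1$ two roots touch the imaginary axis at $\pm i\sqrt3$ and turn
back. This is the situation that needs separate treatment in the earlier
proofs. It appears here as the double zero of $f$.
\end{example}

\begin{remark}
By Orlando's formula~\cite[Ch.~XV]{Gan}, $f(k)$ is $2^n$ times the $n$th
Hurwitz determinant of $p(\lambda,k)$. The proof uses neither this
identity nor the Routh--Hurwitz criterion.
\end{remark}

\section{Components of the Set of Schur Stabilizing Gains}
\label{sec:schur}

The same three steps apply to $g(k)=\det T_{A_k}$. The degree bound rises
by one, and this is offset by the absence of an unbounded component.

\begin{theorem}\label{thm:S}
The set $\cS$ has at most $\half$ connected components.
\end{theorem}

\begin{proof}
\emph{Sign.} For $k\in\cS$, the eigenvalues $1-\lambda_i\lambda_j$ of the
real operator $T_{A_k}$ have positive real part, so $g(k)>0$. At a finite
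endpoint, $A_k$ has an eigenvalue $\lambda$ with
$1-\lambda\bar\lambda=0$, so $g(k)=0$.

\emph{Degree.} In the same coordinates as before,
\[
\bigl(T_{A_k}(X)\bigr)_{ij}=X_{ij}-a_iXa_j^\top .
\]
By~\eqref{eq:row}, row $(1,1)$ of the matrix of $T_{A_k}$ has degree at
most two in $k$, the $n-1$ rows $(1,2),\dots,(1,n)$ are affine in $k$, and
the other rows are constant. Thus $\deg g\le n+1$.

\emph{Count.} Lemma~\ref{lem:count} gives $e(\cS)\le n+1$. By
Observation~\ref{obs:ends}, we may assume that $\cS$ is bounded. If it has
$m$ components, then $2m=e(\cS)\le n+1$, and so $m\le\half$.
\end{proof}

\begin{example}\label{ex:S}
Let $p(\lambda,k)=\lambda^3+(10k-1)\lambda^2+6k\lambda+2k$. Here
\[
g(k)=36\,k\,(1-3k)(1-4k)^2,\quad
\cS=(0,\tfrac14)\cup(\tfrac14,\tfrac13).
\]
The four zeros of $g$, counted with multiplicity, are the four endpoints
of the two intervals.
\end{example}

\begin{remark}
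The proofs also locate the stabilizing intervals. If $f\equiv0$, then
$\cH$ is empty. Otherwise the real zeros of $f$, none of which lies in
$\cH$, cut $\R$ into at most $n+1$ open intervals. On each of them no
eigenvalue of $A_k$ meets the imaginary axis, so the number of unstable
eigenvalues is constant and is found by testing one gain. The same holds
for $g$ and $\cS$, with the unit circle and at most $n+2$ intervals.
\end{remark}

\section{Tightness of the Bound}\label{sec:tight}

Tightness is shown in~\cite{BMM} by examples of orders three and four,
and a family with about $n/2$ stability intervals is given in~\cite{GP}.
For completeness we give examples of every order, built from the classical
Fej\'er kernel. Put
\[
Y(w)=1+2\sum_{j=1}^{n-1}\Bigl(1-\frac jn\Bigr)w^j .
\]
This polynomial has degree $n-1$, and $Y(1)=n$. Expanding the square and
summing geometric series give, respectively,
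\begin{align}
\re Y(w)&=\tfrac1n\,|1+w+\dots+w^{n-1}|^2, &&|w|=1,\label{eq:fejer}\\
Y(w)&=\frac{1+w}{1-w}-\frac{2w(1-w^n)}{n(1-w)^2}, &&w\ne1.\label{eq:closed}
\end{align}
Let $J$ be the set of integers $j$ with $1\le j<n/2$. It has $\half-1$
elements.

\begin{lemma}\label{lem:Z}
For $\kappa>0$, the function
\[
Z_\kappa(w)=\frac{1-w}{1+w}+\kappa\,Y(w)
\]
has a zero in $D=\{w:|w|\le1,\ w\ne-1\}$ if and only if
$\kappa=\tan^2(\pi j/n)$ for some $j\in J$. All such zeros have $|w|=1$.
\end{lemma}

\begin{proof}
The first term has real part $(1-|w|^2)/|1+w|^2$. By~\eqref{eq:fejer} and
the minimum principle, $\re Y\ge0$ on $D$. A zero in $D$ must therefore
satisfy $|w|=1$ and $\re Y(w)=0$. By~\eqref{eq:fejer}, this means
$w=e^{\pm2\pi ij/n}$ with $j\in J$. At these points \eqref{eq:closed}
gives
\[
Z_\kappa(w)=\pm i\bigl(\kappa\cot(\pi j/n)-\tan(\pi j/n)\bigr),
\]
which vanishes exactly when $\kappa=\tan^2(\pi j/n)$.
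\end{proof}

\begin{proposition}\label{prop:tight}
For every $n\ge1$ there is a controllable and observable triplet
$(A,b,c^\top)$ with $n$ states for which $\cH$ has exactly $\half$
components. The same is true for $\cS$.
\end{proposition}

\begin{proof}
Consider the families
\begin{align*}
p_c(\lambda,k)&=(1+\lambda)^{n-1}
 \Bigl[\lambda+k\,Y\Bigl(\frac{1-\lambda}{1+\lambda}\Bigr)\Bigr],\\
p_d(\lambda,k)&=\lambda^{n-1}
 \bigl[(1-k)(\lambda-1)+k(\lambda+1)Y(1/\lambda)\bigr].
\end{align*}
Each is a monic polynomial of degree $n$ in $\lambda$ and is affine in
$k$. Each is therefore the closed-loop characteristic polynomial of a
triplet in controllable canonical form. This triplet is observable if the
members with $k=0$ and $k=1$ have no common root. The roots for $k=0$ lie
in $\{0,-1\}$ and $\{1,0\}$, respectively. They are not roots for $k=1$,
because $Y(1)\neq0$ and $Y$ has degree exactly $n-1$.

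The map $\lambda\mapsto w=(1-\lambda)/(1+\lambda)$ takes the closed right
half-plane onto $D$, and there
$p_c(\lambda,k)=(1+\lambda)^{n-1}Z_k(w)$. By Lemma~\ref{lem:Z}, a gain
$k>0$ lies in $\cH$ exactly when it is none of the numbers
$\tan^2(\pi j/n)$, $j\in J$.

For $0<k<1$ we have $p_d(-1,k)\ne0$. For $|\lambda|\ge1$ and
$\lambda\neq-1$,
\[
p_d(\lambda,k)=(1-k)\,\lambda^{n-1}(\lambda+1)\,Z_{k/(1-k)}(1/\lambda).
\]
By Lemma~\ref{lem:Z}, a gain $k\in(0,1)$ lies in $\cS$ exactly when it is
none of the numbers $\sin^2(\pi j/n)$, $j\in J$.

In both cases $\half-1$ distinct nonstabilizing gains separate $\half$
stabilizing intervals. By Theorems~\ref{thm:H} and~\ref{thm:S}, there are
no further components.
\end{proof}

Examples~\ref{ex:H} and~\ref{ex:S} are these two families for $n=3$, with
$k$ replaced by $3k$.

\section{Conclusion}

The bound $\half$ follows from two properties of the determinant of the
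closed-loop Lyapunov operator. It is positive on the stabilizing gains and
zero on their boundary, and the gain occupies only $n$ of its rows. The
first property turns a shared endpoint into a multiple zero, and the
second bounds the number of zeros. Neither requires following the root
locus or perturbing the system, and one argument serves for continuous
and discrete time.

\end{document}
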